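# A short complexity proof for a large-update interior point algorithm for $P_*$-linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Cho's iteration bound for a large-update interior point algorithm for the $P_*(\kappa)$-linear complementarity problem. The algorithm uses a finite exponential barrier with parameter $p\ge e$ and starts from a strictly feasible point near the central path. We show that each inner iteration is a normalized gradient step in the scaled space, up to a relative error of $1/5$. One application of Taylor's formula then gives the decrease of the barrier function. With Cho's step size and constant, the bound holds for the iterations needed to reach $n\mu<\epsilon$. It also holds for the whole run, including the last recentering, when $\log\frac{n\mu^0}{\epsilon}\ge2$, and an example shows that some such restriction is necessary. Under that restriction, for $p=e$, a fixed update parameter and a threshold $\mathcal O(n)$, the same proof with a longer step gives $\mathcal O((\kappa+\log n)\sqrt n\log\frac{n\mu^0}{\epsilon})$ iterations.

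**MSC:** 90C33; 90C51

**Keywords:** interior point method; kernel function; finite barrier; complexity; linear complementarity problem

## 1 Introduction

Given $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the linear complementarity problem (LCP) asks for $x,s\in\mathbf R^n$ with

$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\ s\ge0, \tag{1.1}$$

where the product $xs$ is taken componentwise. We assume throughout that $M$ is a $P_*(\kappa)$-matrix for a given $\kappa\ge0$, that is,

$$\xi^TM\xi+4\kappa\sum_{i=1}^n\max\{\xi_i(M\xi)_i,0\}\ge0\quad\text{for all }\xi\in\mathbf R^n. \tag{1.2}$$

Kojima-Megiddo-Noma-Yoshise [1] introduced this class and developed interior point methods (IPMs) for it. Peng-Roos-Terlaky [2] used self-regular barriers to obtain large-update IPMs with $\mathcal O(\sqrt n\log n\log\frac n\epsilon)$ iterations. Bai-El Ghami-Roos reached the same order for linear optimization with a finite barrier [3], and gave a general scheme of analysis for eligible kernel functions [4]. Cho-Kim [5], El Ghami-Steihaug [6] and Lesaja-Roos [7] carried kernel-based analysis over to $P_*(\kappa)$-LCP. Wang-Bai [8] and Wang-Li-Yue-Cai [9] treated finite barriers for horizontal and conic LCPs. Cho [10] placed a parameter $p\ge e$ in the barrier term of [3] and obtained an explicit bound [10, Theorem 4.15] of order

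$$(1+2\kappa)(\log p)^3\sqrt n(\log n)\log\frac{n\mu^0}{\epsilon}.$$

The proof in [10] follows the scheme of [4], on which the unified analyses [6, 7] also rest. The barrier function is majorized by means of exponential convexity. The minimizer of the majorant is estimated through the inverse of $-\frac12\psi'$, where $\psi$ is the kernel function. The effect of a $\mu$-update is bounded through the inverse of $\psi$ and an extremal theorem. For a finite barrier, one must also check that the step stays where exponential convexity holds. Besides its own lemmas, [10] draws on eleven results quoted or adapted from [2, 4, 5].

The proof given here uses none of these tools and quotes no result. It compares the new scaled vector directly with an exact gradient step (Lemma 4.2). The two differ only by a second-order term, so Taylor's formula can be applied to the barrier function itself (Lemma 4.3). The parameter $\kappa$ matters only in the comparison, and the curvature of the barrier only in Taylor's formula. This separation also permits a longer step than that of [10].

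Several ingredients are known. Lemma 2.1 is a standard estimate going back to [1], and Lemma 3.1(i) is the usual consequence of strong convexity. Choosing a barrier steep enough to keep a level set away from the boundary is an idea of [3], and Lemma 4.1 is an estimate of the kind used for finite barriers. The steepest descent interpretation of the search direction appears in [2]. Expressing the new complementarity product through the sum and the difference of the scaled directions is customary for full-step methods [11, 12]. Cohen-Lee-Song [13] use inexact normalized gradient steps on an exponential potential in a short-step IPM. Zhang-He-Sra-Jadbabaie [14] analyze normalized steps under curvature bounds like Lemma 3.1(iii). Our contribution is to show that these elementary devices can replace the large-update scheme with no loss in the constant.

Section 2 describes the search direction. Section 3 states the algorithm and three properties of its kernel function. Section 4 proves the iteration bound, and Section 5 closes with some remarks.

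Products, quotients, square roots and inequalities of vectors are componentwise. We write $x_i$ for the $i$th component of $x$, $\|x\|$ for its Euclidean norm, and $\mathbf e$ for the vector of ones. Logarithms are to the base $e$.

## 2 Preliminaries

A pair $(x,s)$ is *strictly feasible* if $x>0$, $s>0$ and $s=Mx+q$. For such a pair and $\mu>0$, put

$$v:=\sqrt{\frac{xs}{\mu}}.$$

The pair is the point of the central path with parameter $\mu$ exactly when $v=\mathbf e$. Given $g\in\mathbf R^n$, which will be the gradient of the barrier function at $v$, the search direction is defined by

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-\mu vg. \tag{2.1}$$

The scaled directions $d_x:=v\Delta x/x$ and $d_s:=v\Delta s/s$ then satisfy

$$d_x+d_s=-g,\qquad d_xd_s=\frac{\Delta x\,(M\Delta x)}{\mu}. \tag{2.2}$$

**Lemma 2.1** *The system (2.1) has a unique solution, and $\|d_x-d_s\|^2\le(1+4\kappa)\|g\|^2$.*

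*Proof* Take any solution. By (1.2) with $\xi=\Delta x$, (2.2), and the inequality $4ab\le(a+b)^2$,

$$-d_x^Td_s\le4\kappa\sum_{i=1}^n\max\{(d_x)_i(d_s)_i,0\}\le\kappa\|g\|^2.$$

Hence $\|d_x-d_s\|^2=\|g\|^2-4d_x^Td_s\le(1+4\kappa)\|g\|^2$. In particular, $g=0$ forces $d_x=d_s=0$, so the square system (2.1) is nonsingular. □

## 3 The algorithm

Fix $p\ge e$, a threshold $\tau\ge1$ and an update parameter $0<\theta<1$. Put $\ell:=\log p\ge1$, and let

$$L:=\frac{\theta\ell n+2\sqrt{2\tau\ell n}+2\tau}{2(1-\theta)},\qquad \sigma\ge1+2\log(1+L),\qquad c:=\sigma\ell. \tag{3.1}$$

The number $L$ is the $\bar\Psi_0$ of [10]. That paper takes $\sigma=1+2\log(1+L)$ and assumes $L\ge8$, and we need neither restriction. Since $L>1+\sqrt2$, we always have $c\ge\sigma>3.4$.

As $p^{\sigma(1-t)}=e^{c(1-t)}$, the kernel function and the barrier function of [10] are

$$\psi(t):=\ell\left(\frac{t^2-1}{2}+\frac{e^{c(1-t)}-1}{c}\right),\qquad\Psi(v):=\sum_{i=1}^n\psi(v_i). \tag{3.2}$$

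The function $\psi$ is smooth on all of $\mathbf R$, with

$$\psi'(t)=\ell\bigl(t-e^{c(1-t)}\bigr),\qquad\psi''(t)=\ell\bigl(1+ce^{c(1-t)}\bigr)>\ell. \tag{3.3}$$

Thus $\psi(1)=\psi'(1)=0$, and $\psi'(t)\le0$ for $t\le1$.

The step size is governed by a fixed number $r$ satisfying

$$0<r\le\bar r:=\min\left\{\frac1{11(1+4\kappa)},\ \frac1{6c\sqrt\ell}\right\}. \tag{3.4}$$

**Algorithm 1**

*Input:* the parameters above, an accuracy $\epsilon>0$, and a strictly feasible pair $(x^0,s^0)$ with $\mu^0>0$ such that $\Psi(\sqrt{x^0s^0/\mu^0})\le\tau$.

```
x := x⁰;  s := s⁰;  μ := μ⁰
while nμ ≥ ε do                          (outer iteration)
    μ := (1 − θ)μ;  v := √(xs/μ)
    while Ψ(v) > τ do                    (inner iteration)
        solve (2.1) with g := ∇Ψ(v)
        α := 2r/‖g‖
        x := x + αΔx;  s := s + αΔs;  v := √(xs/μ)
    end
end
```

The algorithm of [10], with its default step size [10, (4.10)], is the case

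$$r=\hat r:=\frac1{2(2+\sqrt2)(1+2\kappa)\sigma\ell^2}. \tag{3.5}$$

This value satisfies (3.4). Indeed, $1/\hat r>6.8(1+2\kappa)\sigma\ell^2$, which exceeds both $22(1+2\kappa)$ and $6\sigma\ell^{3/2}=6c\sqrt\ell$.

**Lemma 3.1** *For $t>0$ and $h\in\mathbf R$,*

(i) $\dfrac\ell2(t-1)^2\le\psi(t)\le\dfrac{\psi'(t)^2}{2\ell}$;

(ii) *if $\psi(t)\le L$, then $t>\frac14$;*

(iii) $\psi''(t+h)\le c\,e^{c|h|}\bigl(\sqrt2\,\ell+|\psi'(t)|\bigr)$.

*Proof* (i) Since $\psi''>\ell$, expansion at $1$ gives the first inequality. Expansion at $t$ gives the second:

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\frac\ell2(1-t)^2\ge\psi(t)-\frac{\psi'(t)^2}{2\ell}.$$

(ii) The inequality $e^y\ge ey$ gives $e^{c/4}/c\ge e/4>e^{-1/2}$. So for $t\le\frac14$, by (3.1),

$$\psi(t)\ge\frac{\psi(1/4)}{\ell}=\frac{e^{3c/4}}{c}-\frac{15}{32}-\frac1c>e^{(c-1)/2}-1\ge L.$$

(iii) The quantity $\ell e^{c(1-t)}$ is at most $\ell$ for $t\ge1$, and equals $\ell t+|\psi'(t)|$ for $t<1$. In both cases (3.3) gives $\psi''(t)\le(1+c)\ell+c|\psi'(t)|$. It remains to note that $1+c\le\sqrt2\,c$ and $\psi''(t+h)\le e^{c|h|}\psi''(t)$. □

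Summing (i) over the components of $v$ yields

$$\sqrt\ell\,\|v-\mathbf e\|\le\sqrt{2\Psi(v)},\qquad\|\nabla\Psi(v)\|\ge\sqrt{2\ell\,\Psi(v)}. \tag{3.6}$$

## 4 Complexity analysis

We begin with the effect of an update of $\mu$.

**Lemma 4.1** *If $v>0$ and $\Psi(v)\le\tau$, then $\Psi(v/\sqrt{1-\theta})\le L$.*

*Proof* By (3.6), $\sqrt\ell\,\|v\|\le\sqrt{\ell n}+\sqrt{2\tau}$. The exponential term in (3.2) decreases in $t$, so only the quadratic term can grow. Therefore

$$\Psi\left(\frac v{\sqrt{1-\theta}}\right)\le\tau+\frac{\theta\ell\|v\|^2}{2(1-\theta)}\le\frac{\theta\ell n+2\theta\sqrt{2\tau\ell n}+2\tau}{2(1-\theta)}\le L.\qquad\square$$

The next two lemmas concern one inner iteration from a strictly feasible pair $(x,s)$. We write $g:=\nabla\Psi(v)$, and we denote the new pair by $(x^+,s^+)$ and its scaled vector by $v^+$.

**Lemma 4.2** *Let $1\le\Psi(v)\le L$, and let $u:=v-rg/\|g\|$ be the result of a gradient step of length $r$. Then $(x^+,s^+)$ is strictly feasible and*

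$$\|v^+-u\|\le\frac r5.$$

*Proof* By (3.6), $g\ne0$. If $v_i\le1$, then $g_i\le0$, so $u_i\ge v_i>\frac14$ by Lemma 3.1(ii). If $v_i>1$, then $u_i>1-r>\frac14$ as well.

Put $z:=\frac\alpha2(d_x-d_s)$. By Lemma 2.1 and (3.4),

$$\|z\|^2\le(1+4\kappa)r^2\le\frac r{11}\le\frac1{121}.$$

Since $u=v+\frac\alpha2(d_x+d_s)$, we have

$$x^+=\frac xv(u+z)>0,\qquad s^+=\frac sv(u-z)>0.$$

Also $s^+=Mx^++q$ by (2.1), so the new pair is strictly feasible. Multiplying the two formulas gives

$$(v^+)^2=u^2-z^2. \tag{4.1}$$

Hence $u_i+v_i^+>\frac14+\sqrt{\frac1{16}-\frac1{121}}>\frac5{11}$, and

$$\|v^+-u\|\le\sum_{i=1}^n|v_i^+-u_i|=\sum_{i=1}^n\frac{z_i^2}{u_i+v_i^+}\le\frac{11}5\cdot\frac r{11}=\frac r5.\qquad\square$$

**Lemma 4.3** *If $1\le\Psi(v)\le L$, then $\sqrt{\Psi(v^+)}\le\sqrt{\Psi(v)}-r\sqrt{\ell/8}$.*

*Proof* Put $w:=v^+-v=-rg/\|g\|+(v^+-u)$. Lemma 4.2 gives

$$g^Tw\le-\frac45r\|g\|,\qquad\|w\|\le\frac65r.$$

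By (3.4), $c\|w\|\le\frac15$. By (3.6), $\sqrt2\,\ell\le\sqrt\ell\,\|g\|$. So for $\zeta$ between $v_i$ and $v_i^+$, Lemma 3.1(iii) and (3.4) give

$$\psi''(\zeta)\le e^{1/5}\cdot2c\sqrt\ell\,\|g\|\le\frac54\cdot\frac{\|g\|}{3r}=\frac{5\|g\|}{12r}.$$

By Taylor's formula,

$$\Psi(v^+)-\Psi(v)\le g^Tw+\frac{5\|g\|}{24r}\|w\|^2\le\left(-\frac45+\frac3{10}\right)r\|g\|=-\frac{r\|g\|}2.$$

Using (3.6) once more, we conclude that

$$\sqrt{\Psi(v)}-\sqrt{\Psi(v^+)}\ge\frac{\Psi(v)-\Psi(v^+)}{2\sqrt{\Psi(v)}}\ge\frac{r\|g\|}{4\sqrt{\Psi(v)}}\ge r\sqrt{\frac\ell8}.\qquad\square$$

We can now count the iterations.

**Theorem 4.4** *Let $M$ be a $P_*(\kappa)$-matrix, $p\ge e$, $\tau\ge1$ and $0<\theta<1$. Let $\sigma$ and $r$ satisfy (3.1) and (3.4). Run Algorithm 1 from a strictly feasible pair with $\Psi\le\tau$ and with $0<\epsilon<n\mu^0$, and put*

$$N:=\frac1r\sqrt{\frac{8L}\ell},\qquad\Lambda:=\log\frac{n\mu^0}\epsilon.$$

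*The algorithm stops at a strictly feasible pair with $n\mu<\epsilon$ and $\Psi(v)\le\tau$. Moreover,*

(i) *at most $N\Lambda/\theta$ inner iterations are performed before $n\mu<\epsilon$ first holds;*

(ii) *the whole run has at most $N\lceil\Lambda/\theta\rceil$ inner iterations;*

(iii) *if $\Lambda\ge2$, the whole run has at most $N\Lambda/\theta$ inner iterations.*

*For the default step size $r=\hat r$,*

$$\frac{N\Lambda}\theta=\frac{8(1+\sqrt2)(1+2\kappa)\,\sigma\,(\log p)^{3/2}L^{1/2}}{\theta}\,\log\frac{n\mu^0}\epsilon. \tag{4.2}$$

*Proof* Suppose that an outer iteration starts at a strictly feasible pair with $\Psi\le\tau$, as the first one does. After the update of $\mu$, Lemma 4.1 gives $\Psi\le L$. As long as $\Psi>\tau\ge1$, Lemmas 4.2 and 4.3 show that each inner iteration preserves strict feasibility and lowers $\sqrt\Psi$ by at least $r\sqrt{\ell/8}$. In particular, $\Psi\le L$ persists. Since $\Psi\ge0$, the inner loop ends after at most $N$ iterations, again at a strictly feasible pair with $\Psi\le\tau$.

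As $\mu$ decreases geometrically, the number $m$ of outer iterations is finite. The last one starts with $n\mu^0(1-\theta)^{m-1}\ge\epsilon$. Since

$$-\log(1-\theta)=\sum_{j\ge1}\frac{\theta^j}j\ge\sum_{j\ge1}\frac{\theta^j}{2^{j-1}}=\left(\frac1\theta-\frac12\right)^{-1},$$

we obtain

$$m-1\le\frac\Lambda\theta-\frac\Lambda2.$$

Exactly $m-1$ inner loops precede the last update of $\mu$, which proves (i). The same inequality gives $m\le\lceil\Lambda/\theta\rceil$ because $\Lambda>0$, and $m\le\Lambda/\theta$ when $\Lambda\ge2$. This proves (ii) and (iii). Finally, (4.2) follows from (3.5) and $2(2+\sqrt2)\sqrt8=8(1+\sqrt2)$. □

**Remark 4.5** The bound printed in [10, Theorem 4.15] is the ceiling of (4.2). The argument there multiplies the inner count by the outer count, which gives the bound in (ii), and then places the ceiling around the whole product. Parts (i) and (iii) justify the printed form.

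If the last inner loop is counted, the printed form needs some restriction on $\epsilon$. Take $n=1$, $M=1$, $q=0$, $\kappa=0$, $x^0=s^0=\mu^0=\tau=1$, $p=e$, $\theta=\frac{15}{16}$ and $r=\hat r$. Here $L>8$, and for $\epsilon<1$ close enough to $1$ the ceiling of (4.2) equals $1$. The first update of $\mu$ gives $v=4$. After one inner iteration, $v\ge4-\frac65r>3$, so $\Psi(v)>2>\tau$ by Lemma 3.1(i). A second inner iteration is therefore performed.

**Corollary 4.6** *In Theorem 4.4, let $n\ge2$, $\tau=\mathcal O(n)$, $\sigma=1+2\log(1+L)$ and $\Lambda\ge2$, and let $\theta$ be fixed. The total number of inner iterations is*

$$\mathcal O\left((1+2\kappa)(\log p)^3\sqrt n\,(\log n)\log\frac{n\mu^0}\epsilon\right)\quad\text{for }r=\hat r,$$

*and*

$$\mathcal O\left(\bigl(\kappa+(\log p)^{3/2}\log(n\log p)\bigr)\sqrt n\,\log\frac{n\mu^0}\epsilon\right)\quad\text{for }r=\bar r.$$

*Proof* Here $L=\mathcal O(\ell n)$, so $N=\mathcal O(\sqrt n/r)$ and $\sigma=\mathcal O(\log(\ell n))$. Insert (3.5) or (3.4) into Theorem 4.4(iii). For the first bound, use also $\log(\ell n)\le2\ell\log n$. □

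## 5 Concluding remarks

The iteration bound of [10] follows from the identity (4.1) and one Taylor estimate, with the same kernel function, step size and constant. Exponential convexity, the inverse functions of $\psi$ and $-\frac12\psi'$, and the intermediate step sizes are not needed.

The two conditions in (3.4) have separate roles: the first controls the departure from a gradient step, and the second controls the curvature. The default step (3.5) pays for their product, whereas $\bar r$ pays only for the stricter one. For $p=e$, under the assumptions of Corollary 4.6, this replaces the factor $(1+2\kappa)\log n$ by $\kappa+\log n$. When $\kappa\ge\log n$, the large-update bound thus has the classical short-step order $(1+\kappa)\sqrt n\log\frac{n\mu^0}{\epsilon}$.

This is an improvement for the present algorithm, not for $P_*(\kappa)$-LCP in general. With a different IPM, Ma-Végh-Vladu [15] reduce the gap by a constant factor in $\mathcal O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ iterations.
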